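# A Bernstein–von Mises theorem for the kernel of a Dirichlet mixture of exponential power densities

Claude

*Autonomous unpublished manuscript*

**Abstract:** We consider location mixtures of exponential power densities with shape $p>1$ in which both the mixing distribution and the kernel parameter are unknown. The true mixing density is assumed to be analytic in a strip and of exact order $e^{-\lambda|\theta|}$. If $p$ is not an even integer, we treat the scale alone or the scale and shape jointly, omitting a discrete set of values of $\lambda$. If $p\geq4$ is an even integer, we treat the scale with $p$ known. We show that the efficient information on the kernel is carried by the zeros of its Fourier transform in the strip $|\operatorname{Im}z|<\lambda/2$. When the transform of the mixing density has no zeros there and $p$ is known, the information on the scale is positive for $p>2$, and for $1<p<2$ it is positive precisely when $\lambda$ exceeds a threshold. The main theorem concerns a Dirichlet process prior on the mixing distribution. If the information is nonsingular and the kernel parameter is identifiable within the compact support of its prior, then its marginal posterior is asymptotically normal in total variation, at rate $n^{-1/2}$, with efficient centre and covariance.

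**AMS 2000 subject classifications:** Primary 62G20; secondary 62F15, 62G07.

**Keywords and phrases:** Bernstein–von Mises theorem, deconvolution with unknown noise, Dirichlet process, exponential power distribution, semiparametric efficiency.

**Contents:** 1 Introduction. 2 Preliminaries. 3 Information on the kernel. 4 Posterior distribution of the kernel (4.1 Analytic kernels, 4.2 Non-analytic kernels). 5 Final remarks. Appendix: Auxiliary results. References.

## 1. Introduction

A location mixture describes an observation as the sum of a latent value and an independent error. In the Bayesian model of Lo [15], the law of the latent value is given a Dirichlet process prior. The error density, or kernel, usually contains parameters with priors of their own. We study what the posterior learns about them when the kernel is an *exponential power* (EP) density,
$$\psi_{\sigma,p}(x)=\frac1{\sigma c_p}\exp\{-|x/\sigma|^p/p\},\qquad c_p=2p^{1/p}\Gamma(1+1/p).\tag{1.1}$$

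Scricciolo [19] extended to these kernels the theory of Ghosal and van der Vaart [9] for normal mixtures. She obtained nearly parametric rates for the mixture density when $p$ is an even integer, and the rate $n^{-1/4}$, up to logarithms, for other $p\geq1$. She asked how the regularity of the kernel affects the accuracy of the posterior. Gao and van der Vaart [8] improved the rate for the Laplace kernel, and Rousseau and Scricciolo [18] studied recovery of the mixing distribution under a known error law.

The known rates for the kernel itself are slow. Butucea and Matias [3] found logarithmic minimax rates for the level of a supersmooth noise. For Dirichlet mixtures with compactly supported mixing distributions, Bariletto, Le, Rinaldo and Ho [1] obtained the posterior rate $\log\log n/\log n$ for the scale of a normal kernel, and $n^{-1/4}(\log n)^{5/4}$ for that of a Laplace kernel. Kleijn [13, Conjecture 7.8] conjectured a Bernstein–von Mises theorem for the scale of a normal kernel under the hypothesis of nonsingular efficient information. Such theorems were proved by Chae, Kim and Kleijn [6] for regression with symmetric errors, and by Franssen, Nguyen and van der Vaart [7] for frailty and errors-in-variables models. Those models have explicit least favourable submodels. We know of no such theorem for the kernel of a location mixture, where finding a least favourable direction is itself a deconvolution problem.

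We prove one for non-Gaussian EP kernels with $p>1$, when the true mixing density is analytic with exponential tails. It requires nonsingular information and identifiability on a compact parameter set, and we give criteria for both. For even $p\geq4$ the shape is taken as known. For other $p$ it may be unknown, and a discrete set of tail exponents is omitted. In particular, let $p>2$ be known and let the true mixing density be logistic or symmetric normal-Laplace. Outside that discrete set, an ordinary Dirichlet mixture with a continuous positive prior density on any compact interval around the true scale estimates it efficiently at rate $n^{-1/2}$, and its equal-tailed credible intervals are asymptotic confidence intervals. This holds whether or not the kernel is analytic.

The reason is that, if the Fourier transform of the kernel vanishes at a real or complex point $z$, then $e^{izX}$ has mean zero under every mixture for which it is integrable. Spectral zeros have long been used to identify blurs in images, see Cannon [4], and moment restrictions that do not involve the mixing distribution are the subject of Bonhomme [2]. We show that here these restrictions contain all the information, and that the posterior extracts it although the prior makes no reference to them.

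The proof replaces the change of measure used by Castillo and Rousseau [5] and in [7] with an identity for the gradient of the marginal likelihood and the logarithmic Sobolev inequality. This step is related in spirit to the use of Stein's method by Rosa [17]. The main difficulty is that the efficient score may grow almost as fast as square integrability allows, so that a global Hellinger rate does not control the remainder. We show that posterior draws approximately satisfy Lindsay's [14] optimality conditions for the maximum likelihood estimator, and we deduce local error bounds far into the tails. Han, Martínez León and Qian [11] recently obtained local bounds for maximum likelihood in normal and Poisson mixtures, also by localizing the mixing distribution.

Section 2 fixes the assumptions, Section 3 determines the information, and Section 4 proves the limit theorem. Section 5 lists what remains open. Technical lemmas are proved in the Appendix.

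## 2. Preliminaries

The kernel parameter is $\xi=\sigma$ if the shape is known and $\xi=(\sigma,p)$ otherwise. It ranges over a compact set $\Xi\subset\mathbb R^d$ on which $\sigma>0$ and $p>1$. Write $f_{F,\xi}=\psi_\xi*F$. The observations $X_1,\dots,X_n$ are i.i.d. from $P_0$, with density $f_0=f_{F_0,\xi_0}$ and $\xi_0$ interior to $\Xi$. The true scale and shape are $\sigma_0$ and $p_0$. Put
$$\psi=\psi_{\xi_0},\qquad\dot\psi=\nabla_\xi\psi_\xi|_{\xi_0},\qquad\dot\ell=(\dot\psi*F_0)/f_0,\qquad\hat G(z)=\int e^{izx}G(x)\,dx.$$
We write $Fb=\int b\,dF$, while $bF$ is the measure with density $b$ relative to $F$. The empirical measure is $\mathbb P_n$, $\mathbb G_n=\sqrt n(\mathbb P_n-P_0)$, $d_H$ is the Hellinger distance, and $\Pi(\cdot\mid X)$ is the posterior. We use four conditions.

**(T)** $F_0$ has a density $g_0$ that extends holomorphically to a strip around $\mathbb R$. For some $\lambda>0$, $|g_0(\theta)|\lesssim e^{-\lambda|\operatorname{Re}\theta|}$ in that strip and $g_0(\theta)\gtrsim e^{-\lambda|\theta|}$ on $\mathbb R$.

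**(K)** Either $p_0\geq4$ is a known even integer, or $p_0$ is not an even integer and $\hat\psi$ has no zero with $|\operatorname{Im}z|=\lambda/2$.

**(P)** Under the prior, $F$ and $\xi$ are independent. The law of $\xi$ has a density on $\Xi$ that is continuous and positive at $\xi_0$. The law of $F$ is the Dirichlet process $\mathfrak D_\alpha$, where $\alpha$ has a density with $e^{-|\theta|^C}\lesssim\alpha'(\theta)\lesssim e^{-|\theta|^{1/C}}$ for some $C>1$.

**(I)** If $f_{F,\xi}=f_0$ with $\xi\in\Xi$, then $\xi=\xi_0$.

Logistic and symmetric normal-Laplace densities satisfy (T), as do their convolutions with any compactly supported law. Normal base measures satisfy (P). By Lemma A.1(i), for non-even $p_0$ every horizontal strip contains finitely many zeros of $\hat\psi$, so (K) omits a discrete set of values of $\lambda$.

Let $m(x)=e^{-\lambda|x|}$ and $m_j=m(j)$. Under (T), $f_0\asymp m$. By Cauchy's estimates, every derivative of $g_0$, $f_0$ and $\dot\ell f_0$ is $O(m)$, and $|g_0(\theta)|\asymp m(\operatorname{Re}\theta)$ in a narrower strip.

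Let $S=\{z:|\operatorname{Im}z|<\lambda/2\}$. Let $\mathcal N$ be the closed span in $L_2(P_0)$ of the real and imaginary parts of the functions $x^ke^{izx}$, where $z\in S$ is a zero of $\hat\psi$ of multiplicity greater than $k$. The space $\mathcal N$ is translation invariant. Every $\varphi\in\mathcal N$ satisfies $\psi*\varphi=0$, and hence $P_0\varphi=0$. Define
$$\tilde\ell=\text{the orthogonal projection of }\dot\ell\text{ on }\mathcal N,\qquad\tilde I=P_0\tilde\ell\tilde\ell^{\,T}.\tag{2.1}$$

Positive constants $c,C$ may change from line to line, and $\lesssim$ denotes inequality up to a constant. We write $a\preceq b$ if $a\leq n^{o(1)}b$, with a deterministic factor that is uniform in all other variables.

There is $p_->1$ such that $\psi_\xi$, its first two $\xi$-derivatives, and the first $x$-derivatives of all these are $O(e^{-|x|^{p_-}})$, uniformly on $\Xi$. Fix $a\in(1/p_-,1)$ and set
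$$w=(\log n)^a,\qquad L=\lfloor\lambda^{-1}\log n-3w\rfloor.$$
Then $e^{w}\preceq1$, while kernel values at distance at least $w-1$ are smaller than every power of $1/n$. Finally, $I_j=[j-1,j+1]$ and $\chi_j=\chi(\cdot-j)$, where $0\leq\chi\in C_c^\infty(-1,1)$ and $\sum_{j\in\mathbb Z}\chi_j^2=1$.

## 3. Information on the kernel

Let $\Phi_p(z)=\int e^{izx-|x|^p/p}dx$, so that $\hat\psi_{\sigma,p}(z)=\Phi_p(\sigma z)/c_p$. Put $y_p=\inf\{|\operatorname{Im}z|:\Phi_p(z)=0\}$. Efficiency is understood as in van der Vaart [23, Chapter 25].

**Theorem 3.1.** *Assume (T) and (K).*

*(a) The efficient score for $\xi$ is $\tilde\ell$. If $\tilde I$ is singular, there are $(F_n,\xi_n)$ with $\sqrt n|\xi_n-\xi_0|\to\infty$ and $\sqrt n\,d_H(f_{F_n,\xi_n},f_0)\to0$.*

*(b) Let the shape be known. Then $\tilde I>0$ if and only if $\hat\psi$ has a zero in $S$ at which $\hat g_0\neq0$. If $\hat g_0$ has no zeros in $S$, this means $\lambda\sigma_0>2y_{p_0}$. We have $y_p=0$ for $p>2$ and $0<y_p<\infty$ for $1<p<2$.*

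*(c) Let the shape be unknown and let $\hat g_0$ have no zeros in $S$. There is a finite $y'_{p_0}$, depending only on $p_0$, such that $\tilde I$ is nonsingular if and only if $\lambda\sigma_0>2y'_{p_0}$.*

*(d) Condition (I) holds for every $\Xi$ if $p_0>2$ is known and $\hat g_0$ has no real zeros. Whenever $\tilde I$ is nonsingular, it holds if $\Xi$ is a sufficiently small neighbourhood of $\xi_0$.*

*Proof.* (a) For bounded $b$ with $F_0b=0$, the path $t\mapsto((1-tb)F_0,\xi_0+tv)$ is differentiable in quadratic mean with score $v^T\dot\ell-\psi*(bF_0)/f_0$. The nuisance scores $\psi*(bF_0)/f_0$ are orthogonal to $\mathcal N$. The map $b\mapsto\psi*(bF_0)/f_0$ is a mean-preserving contraction from $L_2(F_0)$ to $L_2(P_0)$. Lemmas A.2 and A.3 therefore show that $\dot\ell-\tilde\ell$ lies in the closure of the nuisance scores, so $\tilde\ell$ is the efficient score. If $v^T\tilde\ell=0$ with $v\ne0$, there are such paths with arbitrarily small information, and a diagonal choice gives $(F_n,\xi_n)$.

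(b), (c) By (2.1), $v^T\tilde\ell=0$ if and only if $\hat g_0R_v$ has no pole in $S$, where $R_v=v^T\hat{\dot\psi}/\hat\psi$. For the scale direction, $R_v$ has a simple pole at each zero of $\hat\psi$. This gives the criterion in (b).

Let $p>2$. If $\Phi_p$ were nonnegative on $\mathbb R$, then $e^{-|x|^p/p}$ would be a nonconstant characteristic function with vanishing second derivative at zero, which is impossible. Hence $y_p=0$. For $1<p<2$, $\Phi_p$ is a multiple of a symmetric stable density, so it is positive on $\mathbb R$. Lemma A.1(i) then gives $y_p>0$.

Now let $p_0$ be non-even and let $v\neq0$ be any direction in the $(\sigma,p)$ plane. We claim that $R_v$ has a pole. Otherwise it is entire, and of finite order because it is a quotient of entire functions of finite order. By Lemma A.1(i)–(ii) and symmetry, it is bounded by a fixed power of $|z|$ along all rays but four. The Phragmén–Lindelöf principle, applied in narrow sectors, makes it a polynomial. It is $O(\log|t|)$ on the real axis and so is constant. But it is unbounded on the imaginary axis by Lemma A.1(ii). This proves the claim, and in particular $y_{p_0}<\infty$.

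Take $\sigma_0=1$. The subspaces $\{v:R_v\text{ has no pole in }|\operatorname{Im}z|<y\}$ decrease with $y$ and have trivial intersection. They are therefore trivial exactly on an open half-line $(y'_{p_0},\infty)$. Rescaling gives (c).

(d) The last assertion follows from Lemma A.5. For the first, suppose $f_{F,\sigma}=f_0$. Then multiplication by $r=\sigma_0/\sigma$ maps the set of positive zeros of $\Phi_{p_0}$ into itself. For non-even $p_0>2$ this set is finite and nonempty, so $r=1$.

For even $p_0$, use the notation of Lemma A.1(iii). Put $\mu=r^q$ and choose $t_k$ with $\Theta(t_k)=k$. Then
$$\Theta(rt_k)=\mu k+(1-\mu)c_2+c_1c_3(\mu^{-1}-\mu)/k+O(k^{-2})$$
is an integer for all large $k$. Taking differences shows that $\mu$ is an integer. The convergent integer sequence $\Theta(rt_k)-\mu k$ is then eventually constant, which forces $\mu=1$. □

**Remark 3.1.** Let $p_0$ be non-even and let the zeros of $\hat\psi$ in $S$ be simple. Then $\tilde I=U^*\Gamma^{-1}U$, where $U$ has rows $\hat g_0(z)\hat{\dot\psi}(z)^T$ and $\Gamma$ has entries $\hat f_0(z-\overline{z'})$, both indexed by those zeros.

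**Remark 3.2.** The transform of the normal kernel has no zeros. Under (T), its scale score is the nuisance score with $b=\sigma_0g_0''/g_0$, so its efficient information vanishes.

## 4. Posterior distribution of the kernel

**Theorem 4.1.** *Assume (T), (K), (P) and (I), and let $\tilde I$ be nonsingular. Put $\hat h_n=\tilde I^{-1}\mathbb G_n\tilde\ell$. Then, in $P_0^n$-probability,*
$$\sup_B\big|\Pi(\sqrt n(\xi-\xi_0)\in B\mid X)-N(\hat h_n,\tilde I^{-1})(B)\big|\to0.$$
*Moreover, $\sqrt n(\mathbb E[\xi\mid X]-\xi_0)=\hat h_n+o_P(1)$, so the posterior mean is asymptotically efficient.*

*Proof.* Write $\delta=\xi-\xi_0$, $h=\sqrt n\delta$, $\tau=n^{-1/2}+|\delta|$ and $f=f_{F,\xi}$. Let $\varepsilon_n$ be the rate in Lemma A.4. We work on events of $P_0^n$-probability tending to one. Call $(F,\xi)$ *good* if $d_H(f,f_0)+|\delta|\lesssim\varepsilon_n$ and the conclusions of Lemma A.6 hold. By Lemmas A.4–A.6, the other parameters have posterior probability $O_P(n^{-10})$.

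The prior density of $\xi$ is asymptotically constant on $\{|\delta|\lesssim\varepsilon_n\}$. We may thus replace it by a multiple of $\varrho^2$, where $\varrho\geq0$ is smooth, supported in a ball inside $\Xi$, and equal to one near $\xi_0$. The replacement is also valid for the posterior mean, since we shall show that $\mathbb E[|h|^2\mid X]=O_P(1)$.

Lemmas A.2 and A.3 provide $\kappa\in(0,\lambda/2)$ and an $\mathbb R^d$-valued function $b$, which depends on $n$ when $p_0$ is even. With $\varphi=\dot\ell-\psi*(bF_0)/f_0$, they give
$$|b|+|\varphi|+|\varphi'|+|\tilde\ell|\preceq e^{\kappa|x|},\qquad P_0|\varphi-\tilde\ell|^2\to0.$$
Put $b_L=b1_{[-L,L]}$, so that $\|b_L\|_\infty\preceq n^{\kappa/\lambda}$, and define
$$s=\frac{\nabla_\xi f-\psi_\xi*(b_LF)}f+Fb_L.$$
We shall prove that, uniformly over good parameters,
$$\sqrt n\,\mathbb P_ns=-\tilde I(h-\hat h_n)+o_P(1)(1+|h|).\tag{4.1}$$

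*Step 1: (4.1) implies the theorem.* Let $M_n(\xi)=\int\prod_if_{F,\xi}(X_i)\,d\mathfrak D_\alpha(F)$, and let $\theta_1,\dots,\theta_n$ be the latent locations. Given $(F,\xi,X)$, the mean of $b_L(\theta_i)$ is $(\psi_\xi*(b_LF)/f)(X_i)$. Given the latent locations, $F$ is a Dirichlet process with base measure $\alpha+\sum_i\delta_{\theta_i}$. Computing $\mathbb E[\sum_ib_L(\theta_i)\mid\xi,X]$ from each of these facts yields
$$\nabla\log M_n(\xi)=\mathbb E[n\mathbb P_ns\mid\xi,X]+\alpha(\mathbb R)\,\mathbb E[Fb_L\mid\xi,X]-\alpha b_L.\tag{4.2}$$
The last two terms are $o(\sqrt n)$.

To handle parameters that are not good, put $Y=\sum_i\log(\|\psi_\xi\|_\infty/f(X_i))$. The denominator of Bayes' formula is at least $e^{-Cn}$, by the prior mass bound in Lemma A.4. Hence $\Pi(Y>y\mid X)\leq e^{Cn-y}$. By (A.5), $|\sqrt n\mathbb P_ns|\lesssim n+Y^2/\sqrt n$, whose fourth posterior moment is $O(n^6)$. The Cauchy–Schwarz inequality shows that such parameters contribute $o_P(1)$ to the second posterior moment of $\sqrt n\mathbb P_ns+\tilde I(h-\hat h_n)$.

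Let $\rho_n\propto\varrho^2M_n$ be the posterior density of $h$, and set
$$J_n=\int|\nabla\log\rho_n+\tilde I(h-\hat h_n)|^2\rho_n\,dh.$$
The prior contributes at most a multiple of $n^{-1}\int|\nabla\varrho|^2M_n/\int\varrho^2M_n$. This is $o_P(1)$, by posterior consistency under the uniform prior on $\Xi$. Thus (4.1), (4.2) and Jensen's inequality give $J_n\leq o_P(1)(1+\mathbb E[|h|^2\mid X])$.

Integration by parts gives $\int(h-\hat h_n)^T\nabla\rho_n=-d$, whence $\mathbb E[|h-\hat h_n|^2\mid X]\lesssim1+J_n$. As $\hat h_n=O_P(1)$, we obtain $J_n=o_P(1)$. By the Gaussian logarithmic Sobolev inequality [10], the Kullback–Leibler divergence of $\rho_n$ from $N(\hat h_n,\tilde I^{-1})$ is $O(J_n)$. Pinsker's inequality proves the first assertion. The second follows from $\int\nabla\rho_n=0$, which gives $|\mathbb E[h\mid X]-\hat h_n|\lesssim J_n^{1/2}$.

*Step 2: reduction of (4.1) to two estimates.* We give $F$ the tails of $F_0$ by setting
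$$\tilde F=1_{[-L,L]}F+1_{\{|\theta|>L-w\}}F_0,\quad\Delta=\tilde F-F_0,\quad\tilde f=\psi*\tilde F,\quad u=\psi*\Delta.\tag{4.3}$$
The measure $\tilde F$ need not have mass one. Define
$$\tilde s_\xi=\frac{\nabla_\xi\psi_\xi*\tilde F-\psi_\xi*(b\tilde F)}{\psi_\xi*\tilde F}.$$
On $|x|\leq L-2w$, the function $\tilde s_\xi$ differs from $s-Fb_L$ by less than any power of $1/n$. The remaining observations form a fraction $\preceq1/n$ of the sample. At these observations both functions are $\preceq n^{\kappa/\lambda}$, by Lemma A.6(i). Also $|\tilde Fb-Fb_L|\preceq n^{\kappa/\lambda-1}$. Hence
$$\mathbb P_ns=\mathbb P_n\tilde s_\xi+\tilde Fb+o(n^{-1/2}).$$

We have $\tilde s_{\xi_0}=\varphi+r$, where
$$r=\{\dot\psi*\Delta-\psi*(b\Delta)-\varphi u\}/\tilde f.$$
By Lemma A.6(i), $\tilde s_\xi-\tilde s_{\xi_0}$ and its $x$-derivative are $\preceq|\delta|e^{\kappa|x|}$ in absolute value. Subsections 4.1 and 4.2 establish, uniformly over good parameters,
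$$\|u\|_{C^1}+\|\dot\psi*\Delta\|_{C^1}+\|\psi*(b\Delta)\|_{C^1}\preceq n^{-c},\tag{4.4}$$
$$\int(\varphi+r)u=o(\tau).\tag{4.5}$$

Since $|\Delta|(I_j)\preceq m_j$, estimate (4.4) implies
$$(|u|+|\dot\psi*\Delta|)/m+e^{-\kappa|x|}(|r|+|r'|)\preceq\min(1,n^{-c}/m).\tag{4.6}$$
Because $\kappa<\lambda/2$, the integral of the right side against $e^{\kappa|x|}\sqrt m$ is $O(n^{-c'})$ for some $c'>0$. By (A.4), it follows that $\mathbb G_n\tilde s_\xi=\mathbb G_n\varphi+o(1)=\mathbb G_n\tilde\ell+o_P(1)$.

Finally, $\int\tilde s_\xi\,(\psi_\xi*\tilde F)=-\tilde Fb$, and
$$|\psi_\xi*\tilde F-f_0-u-(\dot\ell f_0+\dot\psi*\Delta)^T\delta|\preceq|\delta|^2m.$$
Using (4.6) and $P_0\varphi\dot\ell^T\to\tilde I$, we get
$$P_0\tilde s_\xi+\tilde Fb=-\int\tilde s_\xi\,(\psi_\xi*\tilde F-f_0)=-\int(\varphi+r)u-\tilde I\delta+o(|\delta|).$$
Together with (4.5), this proves (4.1). □

**Corollary 4.1.** *Let $p_0>2$ be known and let $\Xi$ be any compact interval of positive scales with $\sigma_0$ in its interior. Assume (T), (K) and (P), and let $\hat g_0$ have no real zeros, as is the case for logistic and symmetric normal-Laplace densities. Then the conclusions of Theorem 4.1 hold. Equal-tailed credible intervals for $\sigma$ have length of order $n^{-1/2}$ and asymptotically exact coverage.*

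*Proof.* Apply Theorem 3.1(b) and (d). □

### 4.1. Analytic kernels

Let $p_0\geq4$ be even and put $q=p_0/(p_0-1)$. Here $\varepsilon_n=(\log n)^C/\sqrt n$.

*Proof of (4.4).* Lemma A.6(iii) gives $\int e^{\lambda|x|/4}|u|\preceq\varepsilon_n$. On the lines $z=t\pm i\lambda/4$, Lemma A.1(iii) then gives
$$|\hat\Delta(z)|\preceq\min(1,\varepsilon_ne^{C|t|^q}).$$
By Lemma A.3, $|\hat b(t)|\preceq e^{-t^2/8}$. Convolution shows that the transform of $b\Delta$ obeys the same bound as $\hat\Delta$, with a larger $C$. The minimum is at most $\varepsilon_n^\eta e^{\eta C|t|^q}$ for any $\eta\in(0,1)$. The transforms of $\psi$, $\dot\psi$ and their derivatives are $O(e^{-c|t|^q})$ on these lines. For small $\eta$, Fourier inversion along the line on which $|e^{-izx}|\leq1$ proves (4.4). □

*Proof of (4.5).* By (4.6), Lemma A.6(iii) and the Cauchy–Schwarz inequality, $\int|ru|\preceq n^{-c'}\varepsilon_n$. Since $\psi*\tilde\ell=0$, we have $\int\varphi u=\int(\varphi-\tilde\ell)u$.

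Take $c<1$ in (4.4) and let $E=\{m\geq n^{-c/2}\}$. The integral of $(\varphi-\tilde\ell)u$ over $E^c$ is $\preceq n^{-c'}\varepsilon_n$, again by Cauchy–Schwarz. On $E$ we have $|u|\leq f_0$, so Lemma A.6(iii) gives
$$\int_Eu^2/f_0\lesssim\int_E(\tilde f^{1/2}-f_0^{1/2})^2\lesssim(\log n)^C/n.$$
By Lemma A.3, $P_0|\varphi-\tilde\ell|^2$ tends to zero faster than every power of $1/\log n$. All terms are therefore $o(n^{-1/2})$. □

### 4.2. Non-analytic kernels

Let $p_0$ be non-even, so that $\varphi=\tilde\ell$. Take $\gamma$ and $M$ from Lemma A.2, and write $\|\cdot\|_{(k)}$ for the norm of the Sobolev space $H^{-k}(\mathbb R)$. Define
$$A_j=\frac{\|u\|_{L_2(I_j)}}{\sqrt{m_j}},\quad a_j=\frac{\|\chi_j\Delta\|_{(p_0+1)}}{\sqrt{m_j}},\quad l_j=\frac{\|\chi_j\Delta\|_{(p_0+2)}}{\sqrt{m_j}},\quad v_j=\frac{\|\chi_j\Delta\|_{(M)}}{\sqrt{m_j}}.$$
For a nonnegative sequence $(x_j)$, put $\bar x_j=\sup_ke^{-\lambda|j-k|}x_k$. The four sequences, with or without bars, are $\preceq\sqrt{m_j}$. The next result improves this bound wherever $\sqrt{m_j}$ exceeds $\tau$.

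**Proposition 4.1.** *Uniformly over good parameters and $j\in\mathbb Z$,*
$$\bar A_j\lesssim\bar a_j\preceq B_j:=(\tau\sqrt{m_j})^{1/2}.$$

*Proof. Step 1: kernel estimates.* By Lemma A.1(i), $|\hat\psi(t)|\asymp|t|^{-p_0-1}$ and $|\hat\psi'(t)|\lesssim|t|^{-p_0-2}$ for large real $|t|$. Hence, for a finite signed measure $\mu$ and fixed $\beta\in C_c^\infty$,
$$\|\psi*\mu\|_2\lesssim\|\mu\|_{(p_0+1)}\lesssim\|\psi*\mu\|_2+\|\mu\|_{(p_0+2)},\tag{4.7}$$
$$\|\psi*(\beta\mu)-\beta(\psi*\mu)\|_2\lesssim\|\mu\|_{(p_0+2)}.\tag{4.8}$$
For (4.8), use the rapid decay of $\hat\beta$, Young's inequality, and the bound $|\hat\psi(t)-\hat\psi(t')|\lesssim(1+|t-t'|)^{p_0+3}(1+|t'|)^{-p_0-2}$.

Away from the origin, all derivatives of $\psi$ decay faster than every exponential. So, if $\beta$ is bounded together with its derivatives,
$$\|\psi*(\beta\chi_i\Delta)\|_{L_2(I_k)}\lesssim e^{-3\lambda|i-k|}\sqrt{m_i}\,a_i,\tag{4.9}$$
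and $a_i$ can be replaced by $l_i$ when $|i-k|\geq3$. Writing $\Delta=\sum_i\chi_i^2\Delta$ gives $\bar A_j\lesssim\bar a_j$.

Now let $\beta$ be $\chi_j$, $\chi_j^2$ or $\sum_{i\geq j}\chi_i^2$. Each is constant on either side of $I_j$. Thus, for $x\in I_k$ with $k$ far from $j$, the kernel $\psi(x-\theta)(\beta(\theta)-\beta(x))$ vanishes unless $\theta$ lies in $I_j$ or on its far side. With (4.8) and (4.9), this gives
$$\|\psi*(\beta\Delta)-\beta u\|_{L_2(I_k)}\lesssim e^{-3\lambda|j-k|}\sqrt{m_j}\,\bar l_j.\tag{4.10}$$

*Step 2: energy inequalities.* Let $D=\psi*(f_0/\tilde f)-1=-\psi*(u/\tilde f)$. For $\beta=\sum_{i\in K}\chi_i^2$ with $K\subset\mathbb Z$, Lemma A.6(ii) gives
$$\int\frac u{\tilde f}\,\psi*(\beta\Delta)=\int\beta D\,dF_0-\int\beta D\,d\tilde F\preceq\sum_{i\in K}B_i^2.$$
Take in turn $K=\{j\}$, $K=\{j,j+1,\dots\}$ with $j\geq0$, and $K=\mathbb Z$. Since $m\preceq\tilde f\preceq m$, (4.10) yields
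$$\frac{\|\chi_ju\|_2^2}{m_j}\preceq B_j^2+\bar a_j\bar l_j,\qquad\sum_{k>j}A_k^2\preceq B_j^2+\bar a_j^2\ \ (j\geq0),\qquad\sum_kA_k^2\preceq B_0^2.\tag{4.11}$$

By (4.7) and (4.10), the first inequality gives $a_j^2\preceq B_j^2+\bar a_j\bar l_j$. The right side changes by a factor of at most $e^{2\lambda}$ between adjacent indices, so it also bounds $\bar a_j^2$. Sobolev interpolation gives $\bar l_j\leq\bar a_j^{1-\eta}\bar v_j^\eta$ with $\eta=1/(M-p_0-1)$. Consequently,
$$\bar a_j\preceq B_j+\bar v_j.\tag{4.12}$$

*Step 3: low frequencies.* Put $Q_j=\bar A_j\bar a_j/\sqrt{m_j}$. By (4.9), $|\int\chi_j^2D\,d\Delta|\preceq\bar A_j\bar a_j$. Writing $|D|=2D_+-D$ and using Lemma A.6(ii), we find
$$\int\chi_j^2|D|\,dF_0\preceq\sqrt{m_j}\,(\tau+Q_j).$$
Let $\zeta$ be supported in $I_j$ with $\|\zeta\|_{H^M}\leq1$, and take $W$ and $\nu$ from Lemma A.2(ii). Then
$$\frac1{\sqrt{m_j}}\int\zeta\,d\Delta=\int Wu=\int(\psi*\nu)\frac u{\tilde f}+\int W\frac{u^2}{\tilde f}=-\int\nu D+\int W\frac{u^2}{\tilde f}.$$
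The bounds on $W$ and $\nu$, together with duality, give $v_j\preceq\sum_ke^{-\gamma|j-k|}(\tau+Q_k)$. We insert this in (4.12). The term $\tau$ can be dropped, because $\bar a_j\preceq\sqrt{m_j}$ and $\min(\tau,\sqrt{m_j})\leq B_j$. Thus
$$\bar a_j\preceq B_j+\sup_ke^{-\gamma|j-k|/2}Q_k.\tag{4.13}$$

*Step 4: removal of the quadratic term.* Let $Q=Q_J$ be the largest of the $Q_j$. By symmetry we may take $J\geq0$. In view of (4.13), it suffices to show that $Q\preceq\tau$. If this fails, then $Q\geq n^\epsilon\tau$ along some sequence of good parameters, for some $\epsilon>0$. We argue along that sequence.

By (4.13), $Q_k\preceq\tau+Q^2/\sqrt{m_k}$ for every $k$. Taking $k=J$ gives $\sqrt{m_J}\preceq Q$. On the other hand, the definition of $Q_J$ gives
$$Q\preceq\bar A_J\preceq\sqrt{m_J}.\tag{4.14}$$
Therefore $Q_k\preceq\tau+Q\min(1,e^{-\lambda(J-|k|)/2})$. Returning to (4.13), we obtain, for $0\leq j\leq J$,
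$$\bar a_j\preceq B_j+Qe^{-\gamma(J-j)/2},\qquad B_j^2\preceq Q^2n^{-\epsilon}e^{\lambda(J-j)/2}.$$

Let $t=\lfloor\epsilon\lambda^{-1}\log n\rfloor$. If $J<t$, the last inequality in (4.11) gives $\bar A_J\preceq B_0\preceq Qn^{-\epsilon/4}$. If $J\geq t$, take $j=J-t$, so that $B_j+\bar a_j\preceq Qn^{-c}$. The middle inequality in (4.11) then gives
$$\bar A_J\leq\bar A_j+\sup_{k>j}A_k\preceq Qn^{-c}.$$
Both cases contradict (4.14). □

*Proof of (4.4).* By Proposition 4.1 and Lemma A.2(i),
$$\|\Delta\|_{(p_0+1)}+\|b\Delta\|_{(p_0+1)}\preceq\sum_je^{\kappa|j|}\sqrt{m_j}B_j\lesssim\sqrt\tau.$$
Both measures have total variation $\preceq1$. Split the Fourier inversion integrals at $|t|=R\geq2$ and use Lemma A.1(i). The left side of (4.4) is then $\preceq R^2\sqrt\tau+R^{1-p_0}\log R$. Since $p_0>1$, it suffices to take for $R$ a small power of $n$. □

*Proof of (4.5).* Here $\int\varphi u=\int\psi*\tilde\ell\,d\Delta=0$. Splitting frequencies at $|t|=n$ gives
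$$\|\dot\psi*\mu\|_2\lesssim(\log n)\|\mu\|_{(p_0+1)}+n^{-1}|\mu|(\mathbb R),$$
and away from the origin $\dot\psi$ behaves as $\psi$ does in (4.9). Hence $\|r\|_{L_2(I_j)}\preceq e^{\kappa|j|}B_j/\sqrt{m_j}$. Also $A_j\preceq\min(B_j,\varepsilon_n)$, by Proposition 4.1 and Lemma A.6(iii). Choose $\eta\in(0,1)$ with $(2-\eta)\lambda/4>\kappa$. Then
$$\int|ru|\preceq\sum_je^{\kappa|j|}B_j^{2-\eta}\varepsilon_n^\eta\lesssim\tau(\varepsilon_n/\sqrt\tau)^\eta\preceq\tau n^{-\eta/12}.\qquad\square$$

## 5. Final remarks

The regularity of the kernel separates the two regimes found in [19] for density estimation. Under our assumptions, root-$n$ inference on the kernel depends instead on the position of its Fourier zeros relative to the tails of the mixing density. The kernels with $p=2$ and $p=4$ are both analytic, but with a logistic mixing density only the second has positive information on the scale.

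We have not treated $p\leq1$, an unknown shape whose true value is even, or zeros on the boundary of $S$. Outside the case of a known $p>2$, we have verified (I) only locally. The compactly supported mixing distributions considered in [19] and [1] are not covered either. For them every complex zero yields a square integrable moment restriction, and our bounds on the efficient score do not apply.

## Appendix: Auxiliary results

The asymptotics in the first lemma are classical, see Pólya [16] and Senouf [20]. We derive the forms that we use.

**Lemma A.1.** *Let $p>1$ and $q=p/(p-1)$. The function $\Phi_p$ is even and entire, of order at most $q$.*

*(i) As $z\to\infty$ in a closed subsector of $|\arg z|<\pi/(2p)$,*
$$\Phi_p(z)=2\Gamma(p)\sin(\pi p/2)z^{-p-1}+O(|z|^{-2p-1}),$$
*while $\Phi_p'(z)=O(|z|^{-p-2})$ and $\partial_p\Phi_p(z)=O(|z|^{-p-1}\log|z|)$.*

*(ii) If $z=i\omega$ and $\omega\to\infty$ along a ray in $|\arg\omega|<\pi/(2q)$, then $z\Phi_p'/\Phi_p\sim\omega^q$ and $\partial_p\Phi_p/\Phi_p\sim-\omega^q\log\omega/(p(p-1))$.*

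*(iii) Let $p\geq4$ be even. All zeros of $\Phi_p$ are real. For some $c_0>0$, uniformly for bounded $y$,*
$$\log|\Phi_p(t+iy)|\leq-c_0|t|^q+O(1+|t|),$$
*with equality if $y$ is also bounded away from zero. There is a continuous real function $\Theta(t)=c_1t^q+c_2+c_3t^{-q}+O(t^{-2q})$, with $c_1>0$ and $c_3\neq0$, such that a large $t>0$ is a zero if and only if $\Theta(t)\in\mathbb Z$.*

*Proof.* The bound on the order follows from Young's inequality.

(i) Write $\Phi_p(z)=\sum_\pm\int_0^\infty e^{\pm izx-x^p/p}dx$, and rotate the two rays to $\arg x=\pm\beta$, with $\beta$ slightly below $\pi/(2p)$. On them $|e^{\pm izx}|\leq e^{-c|zx|}$ and $e^{-x^p/p}=1-x^p/p+O(|x|^{2p})$. The constant terms cancel, and the next ones give the stated main term. Cauchy's estimate bounds $\Phi_p'$, and differentiation under the integrals bounds $\partial_p\Phi_p$.

(ii) Rotation to $\arg x=(q-1)\arg\omega$ gives
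$$\Phi_p(i\omega)=\omega^{q-1}\int_0^\infty e^{\omega^q(y-y^p/p)}dy+O(1).$$
Apply Laplace's method at $y=1$. The two derivatives insert the factors $\omega x$ and $x^p/p^2-x^p\log x/p$, where $x=\omega^{q-1}y$.

(iii) That the zeros are real is Pólya's theorem [16]. For $t>0$, substitute $x=t^{q-1}\zeta$ and move the path to the horizontal line through $\zeta_0=e^{i\pi/(2p-2)}$:
$$\Phi_p(t+iy)=t^{q-1}\int e^{t^q(i\zeta-\zeta^p/p)}e^{-yt^{q-1}\zeta}d\zeta.$$
On this line, $\operatorname{Re}\zeta^p$ is a positive multiple of $\cos(p\vartheta)/\sin^p\vartheta$, where $\vartheta=\arg\zeta$. The critical values of this quotient are $\pm\sin^{1-p}\vartheta$, attained where $\cos((p-1)\vartheta)=0$. Its global minima are therefore at $\zeta_0$ and $-\bar\zeta_0$. They are nondegenerate, and both are saddle points of $i\zeta-\zeta^p/p$.

Since $t^{q-1}=o(t^{q/2})$, Laplace's method applies uniformly for bounded $y$. The two contributions have moduli of order
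$$t^{q/2-1}\exp\{t^q\cos(\pi q/2)/q\mp yt^{q-1}\operatorname{Re}\zeta_0\}.$$
One of them dominates when $y$ is bounded away from zero. This gives the modulus estimates.

For $y=0$, the two halves of the integral are complex conjugates. With $\omega=it$, the right half is a nonzero constant times
$$t^{q/2-1}e^{\omega^q/q}\Big(1+\frac{(p-2)(2p-1)}{24(p-1)}\,\omega^{-q}+O(t^{-2q})\Big).$$
Define $\pi(\Theta+1/2)$ to be a continuous argument of that half. □

From now on (T) and (K) are assumed.

**Lemma A.2.** *Let $p_0$ be non-even. Choose $\gamma\in(0,\lambda/8)$ so that no zero of $\hat\psi$ satisfies $||\operatorname{Im}z|-\lambda/2|\leq4\gamma$, and put $\kappa=\lambda/2-\gamma$.*

*(i) There is a smooth $b$ with $\dot\ell-\tilde\ell=\psi*(bF_0)/f_0$. The functions $b$, $\tilde\ell$ and each of their derivatives are $O(e^{\kappa|x|})$.*

*(ii) There is an integer $M>p_0+2$ with the following property. If $\zeta$ is supported in $I_j$ and $\|\zeta\|_{H^M}\leq1$, there are functions $W$ and $\nu$ such that, uniformly in $j$ and $\zeta$,*
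$$\psi*W=\zeta/\sqrt{m_j},\qquad\psi*\nu=Wf_0,\qquad|W|\sqrt m+|\nu|/\sqrt m\lesssim e^{-\gamma|x-j|}.$$

*Proof.* Define
$$E_yG(x)=\frac1{2\pi}\int_{\operatorname{Im}z=y}e^{-izx}\,\hat G(z)/\hat\psi(z)\,dz.$$
On a line without zeros, $|1/\hat\psi(z)|\lesssim(1+|z|)^{p_0+1}$. Hence $\psi*E_yG=G$ and
$$|(E_yG)^{(i)}(x)|\lesssim\max_{k\leq i+p_0+4}\int e^{y(x-x')}|G^{(k)}(x')|\,dx',\tag{A.1}$$
whenever the right side is finite. The line can be moved as long as these integrals stay finite and no pole is crossed.

Suppose that $\int G\varphi=0$ for all $\varphi\in\mathcal N$, and that $G$ and sufficiently many derivatives are $O(e^{-2\gamma|x-j|}\sqrt m)$. Then $\hat G/\hat\psi$ has no poles in $|\operatorname{Im}z|\leq\lambda/2+\gamma$, so $\nu=E_yG$ is the same for the four values $y=\pm\lambda/2\pm\gamma$. Choose $-y$ among them to be a subgradient at $x$ of the convex function $\gamma|\cdot-j|+\lambda|\cdot|/2$. Then (A.1) gives
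$$|\nu^{(i)}(x)|\lesssim e^{-\gamma|x-j|}\sqrt{m(x)}.\tag{A.2}$$

The space $\mathcal N$ is finite-dimensional, and its members and their derivatives are $O(e^{-4\gamma|x|}/\sqrt m)$. For (i), apply (A.2) with $j=0$ to $G=(\dot\ell-\tilde\ell)f_0$, and put $b=\nu/g_0$.

For (ii), assume by symmetry that $j\geq0$, and put $W_1=E_{\lambda/2}\zeta/\sqrt{m_j}$. Moving the line to $\lambda/2\pm4\gamma$ bounds $W_1$, and any prescribed number of its derivatives if $M$ is large, by a multiple of $e^{-4\gamma|x-j|}/\sqrt m$. The projection of $W_1$ on $\mathcal N$ thus has coefficients $O(e^{-2\gamma j})$. Let $W$ be $W_1$ minus this projection, and apply (A.2) to $G=Wf_0$. □

**Lemma A.3.** *Let $p_0\geq4$ be even. Then $|\tilde\ell|\lesssim e^{\kappa|x|}$ for some $\kappa<\lambda/2$. Moreover, there are integrable functions $b=b_n$ with $|\hat b(t)|\preceq e^{-t^2/8}$ on $\mathbb R$ and*
$$\|\dot\ell-\tilde\ell-\psi*(bF_0)/f_0\|_{L_2(P_0)}\lesssim\exp\{-c(\log n)^{1/5}\}.$$

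*Proof.* Let $K_T(x)=e^{-x^2}\sin(Tx)/(\pi x)$. Its transform is a Gaussian smoothing of $1_{[-T,T]}$, so $|\hat K_T(z)|\lesssim\exp\{-(|\operatorname{Re}z|-T)_+^2/4\}$ on horizontal strips. Suppose that $a\mapsto G(\cdot+a)$ extends holomorphically to a strip, with values in a Banach space and norm $O(e^{C|a|})$. Shifting the contour up and down for the two exponentials in $\sin(Ta)$ gives
$$\|K_T*G-G\|\lesssim e^{-cT}.\tag{A.3}$$

We check that this applies to $\tilde\ell$. Let $\mathcal P$ be the projection on $\mathcal N$, and let $\mathcal M_a$ be multiplication by $f_0(\cdot+a)/f_0$. Translation invariance of $\mathcal N$ gives, for small real $a$,
$$\tilde\ell(\cdot+a)=(\mathcal P\mathcal M_a|_{\mathcal N})^{-1}\mathcal P\{(\dot\ell f_0)(\cdot+a)/f_0\}.$$
By (T), the right side is holomorphic near $a=0$, and real translations extend it to a strip. So (A.3) applies to $\tilde\ell$ in $L_2(P_0)$, and to $G=(\dot\ell-\tilde\ell)f_0$ in $L_2(dx/f_0)$. Also $\tilde\ell'\in L_2(P_0)$.

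Next we use the Carleman transform of a mean periodic function, see Kahane [12]. The function $\psi*(\tilde\ell1_{(0,\infty)})=-\psi*(\tilde\ell1_{(-\infty,0)})$ decays faster than every exponential. Its transform $V$ is thus entire and bounded on horizontal strips. For $\pm\operatorname{Im}z>\lambda/2$, the function $\pm V/\hat\psi$ is the transform of $\tilde\ell1_{\{\pm x>0\}}$. Hence $|V|\lesssim|\hat\psi|$ on $|\operatorname{Im}z|=\lambda$.

Apply the maximum principle to $V(z)e^{-(z-t)^2}$ on $|\operatorname{Im}z|\leq\lambda$. By Lemma A.1(iii), the convexity of $|t|^q$ and $2(q-1)<1$, we get $|V(t+iy)|\lesssim\exp\{-c_0|\sigma_0t|^q+C|t|\}$ there. So $|V/\hat\psi|\lesssim e^{C|\operatorname{Re}z|}$ for $\lambda/4\leq|\operatorname{Im}z|\leq\lambda$. Fourier inversion, with the lines moved to $\pm\lambda/4$, yields $|K_T*\tilde\ell(x)|\lesssim e^{CT+\lambda|x|/4}$. With (A.3),
$$\|\tilde\ell1_{\{|x|>R\}}\|_{L_2(P_0)}\lesssim e^{-cT}+e^{CT-\lambda R/4}.$$
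Take for $T$ a small multiple of $R$. The inequality $\|g\|_\infty^2\lesssim\|g\|_2(\|g\|_2+\|g'\|_2)$ on unit intervals then proves the first assertion.

Consequently $\hat G$ is holomorphic and bounded on $|\operatorname{Im}z|\leq\lambda_1$, for some $\lambda_1\in(\lambda/2,\lambda)$. It vanishes at the zeros of $\hat\psi$, with multiplicity. The inverse transforms of $\hat K_T\hat G/\hat\psi$ along $\operatorname{Im}z=\pm\lambda_1$ therefore define the same function $\nu$. The shift of contour is justified because $|\hat\psi(z)|\geq e^{-|z|^{3/2}}$ on arbitrarily large circles, by Hadamard's minimum modulus theorem. We have
$$\psi*\nu=K_T*G,\qquad|\nu(\theta)|\lesssim e^{CT^q-\lambda_1|\operatorname{Re}\theta|}\quad(|\operatorname{Im}\theta|\leq1).$$

Put $T=(\log n)^{1/5}$ and $b=K_{T^2}*(1_{[-T^2,T^2]}\,\nu/g_0)$. By (A.3) and the tail bound on $\nu$, $\|b-\nu/g_0\|_{L_2(F_0)}\lesssim e^{CT^q-cT^2}$. Together with (A.3) for $G$, this gives the approximation. Finally, $|\hat b(t)|\lesssim e^{CT^4-t^2/8}$ and $T^4=o(\log n)$. □

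**Lemma A.4.** *Assume (P). For a sufficiently large $C$, let $\varepsilon_n=n^{-1/2}(\log n)^C$ if $p_0$ is even, and $\varepsilon_n=n^{-1/3}(\log n)^C$ otherwise. Then $\Pi(d_H(f_{F,\xi},f_0)>\varepsilon_n\mid X)=O_P(n^{-10})$.*

*Proof.* We use Theorem 2.1 of [9], restated as Theorem A.1 in [19]. For $\tilde\varepsilon_n\leq\bar\varepsilon_n$, it requires three things:

- prior mass $\gtrsim e^{-c_2n\tilde\varepsilon_n^2}$ for the set where the first two $P_0$-moments of $\log(f_0/f)$ are at most $\tilde\varepsilon_n^2$;
- a sieve whose complement has prior mass $O(e^{-(c_2+4)n\tilde\varepsilon_n^2})$;
- Hellinger $\bar\varepsilon_n$-entropy $O(n\bar\varepsilon_n^2)$ for that sieve.

Its proof bounds the posterior mass outside a large multiple of $\bar\varepsilon_n$ by $O_P(e^{-n\tilde\varepsilon_n^2})$.

Restrict $F_0$ to $[-R,R]$, with $R=4\lambda^{-1}\log n$, and renormalize. For non-even $p_0$, collapse cells of length $n^{-1/3}$ to points. This leaves at most $N\asymp n^{1/3}\log n$ atoms. The squared Hellinger error is $O(n^{-2/3})$, by convexity and the finite Fisher information of $\psi$. For even $p_0$, match $C\log n$ moments on each unit cell, leaving at most $N\asymp\log^2n$ atoms. Cauchy's estimates give $\|\psi^{(k)}\|_1/k!\lesssim2^{-k}$, so the $L_1$-error is $O(n^{-4})$.

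Move the atoms to the grid $n^{-4}\mathbb Z$. Their grid cells have $\alpha$-mass at least $e^{-(\log n)^C}$. By the Dirichlet small-ball bound [9, Lemma A.2], with prior probability at least $e^{-N(\log n)^C}$ the cell masses of $F$ are within $n^{-4}$ of these weights in $\ell_1$ and $|\xi-\xi_0|\leq n^{-4}$. On this event $d_H^2(f,f_0)\lesssim N/n$ and $\log(f_0/f)\lesssim(R+|x|)^C$. Splitting at $|x|=R$ bounds both moments by $(N/n)(\log n)^C$. We may thus take $n\tilde\varepsilon_n^2=N(\log n)^C$.

We use the sieve of Shen, Tokdar and Ghosal [22]. It requires the first $H$ stick-breaking atoms to lie in $[-n^C,n^C]$ and to carry mass at least $1-1/n$. Its complement has prior probability $O(He^{-n})+(e\alpha(\mathbb R)\log n/H)^H$. Its $L_1$-entropy at radius $C/n$ is $O(H\log n)$, because the kernel is $L_1$-Lipschitz in its location and in $\xi$. Take for $H$ a large multiple of $n\tilde\varepsilon_n^2$. □

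**Lemma A.5.** *Let $\tilde I$ be nonsingular. Then $|\xi-\xi_0|\lesssim d_H(f_{F,\xi},f_0)$ whenever both sides are sufficiently small. Under (I), it suffices that the right side be small.*

*Proof.* Consider a sequence with $d_H(f_{F,\xi},f_0)\leq\eta\to0$ and $\eta>0$. Let $P$ have density $f_{F,\xi}$, and define $R$ by $e^{-\lambda R}=\eta^2$. Symmetry of the kernel gives
$$F(|\theta|>t)\leq2P(|X|>t)\lesssim e^{-\lambda t},\qquad0\leq t\leq R.$$
So the measures $F$ are tight, and (I) forces $\xi\to\xi_0$. Whenever $\xi\to\xi_0$, we have $F\to F_0$ weakly, since the zeros of $\hat\psi$ are isolated.

Let $\ell_R=\tilde\ell1_{[-R,R]}$. Then $|(P-P_0)\ell_R|\lesssim\eta+\eta^2e^{\kappa R}\lesssim\eta$ and $|P_0\ell_R|\lesssim\eta$. Also $|\psi_\xi*\ell_R|\lesssim e^{\kappa R}$ everywhere, and
$$|\psi_\xi*(\tilde\ell-\ell_R)(\theta)|\lesssim e^{\kappa R-2\lambda(R-|\theta|)},\qquad|\theta|\leq R.$$
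The tail bound on $F$ now gives $|\int_{[-R,R]}\psi_\xi*\tilde\ell\,dF|\lesssim\eta$.

Since $\psi*\tilde\ell=0$, the integrand is $(\tilde\ell*\dot\psi^T)(\xi-\xi_0)+O(|\xi-\xi_0|^2e^{\kappa|\theta|})$. By weak convergence and uniform integrability, the integral is $(\tilde I+o(1))(\xi-\xi_0)$. Hence $|\xi-\xi_0|\lesssim\eta$. □

The last lemma uses two elementary bounds. First, with probability tending to one, $\max_i|X_i|\leq\lambda^{-1}\log(n\log n)$ and
$$|(\mathbb P_n-P_0)(-\infty,x]|\leq(\log n)^2\sqrt{m(x)/n}\quad\text{for all }x.$$
This follows from Bernstein's inequality on a grid of quantiles. On this event, integration by parts gives, for $G$ of locally bounded variation,
$$|\mathbb G_nG|\preceq\int\sqrt m\,|dG|.\tag{A.4}$$

Second, let $f=f_{F,\xi}$ and $Y(x)=\log(\|\psi_\xi\|_\infty/f(x))$. The conditional mean of $\exp\{|(x-\theta)/\sigma|^p/p\}$ given $X=x$ equals $e^{Y(x)}$. Jensen's inequality therefore gives
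$$|Y'|\lesssim Y^{1-1/p},\qquad|\nabla_\xi\log f|\lesssim1+Y^2.\tag{A.5}$$

**Lemma A.6.** *Under the assumptions of Theorem 4.1, use the notation (4.3) and put $D=\psi*(f_0/\tilde f)-1$. On the event above, the following hold outside a set of posterior probability $O_P(n^{-10})$.*

*(i) $\tilde F(I_j)\preceq m_j$ for all $j$, $m\preceq\min(\tilde f,\psi_\xi*\tilde F)$, and $\max_i|\nabla_\xi\log f(X_i)|\preceq1$.*

*(ii) $D_+\preceq\tau/\sqrt m$ on $\mathbb R$, and $|\int\chi_j^2D\,d\tilde F|\preceq\tau\sqrt{m_j}$ for all $j$.*

*(iii) $|\log(\tilde f/f)|\leq\tau(\log n)^C$ on $|x|\leq L-2w$, and $\int u^2/m\preceq\varepsilon_n^2$.*

*Proof.* By Lemmas A.4 and A.5 we may assume $d_H(f,f_0)+\tau\lesssim\varepsilon_n$.

*Adding an atom.* Put $R_\theta=\psi_\xi(\cdot-\theta)/f$. If $F\sim\mathfrak D_\alpha$, $\theta\sim\alpha/\alpha(\mathbb R)$ and $v\sim\mathrm{Beta}(1,\alpha(\mathbb R))$ are independent, then $(1-v)F+v\delta_\theta\sim\mathfrak D_\alpha$, see Sethuraman [21]. The average of $\prod_i(1-v+vR_\theta(X_i))$ over $(\theta,v)$ therefore has posterior mean one. It is at most $n^{10}$ except with posterior probability $n^{-10}$.

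Let $|\theta|\leq2\lambda^{-1}\log n$ and $0\leq v\leq1/2$. Increasing $\theta$ and $v$ by at most $n^{-2}$ decreases the product by at most a constant factor. The corresponding square has probability at least $e^{-(\log n)^C}$. So, for all such $(\theta,v)$,
$$\sum_i\log(1-v+vR_\theta(X_i))\leq(\log n)^C.\tag{A.6}$$
Taking $\theta=X_i$ and $v=1/n$ gives $Y(X_i)\leq(\log n)^C$. By (A.5), the last claim in (i) follows.

For $|\theta|\leq L+2w$, the interval $[\theta,\theta+1]$ contains $N\asymp nm(\theta)\gtrsim e^{\lambda w}$ observations. Take $v=N/(2n)$ in (A.6) and use $1-v+vR\geq(1-v)(1+vR)$. One of these observations must have $vR_\theta(X_i)\leq e^2$, that is, $f(X_i)\gtrsim m(\theta)$. By (A.5), $Y$ varies by $o(\log n)$ on the interval. Hence $m\preceq f$ on $|x|\leq L+2w$.

For $|\theta|\leq L$, let $R^w_\theta=R_\theta1_{[\theta-w,\theta+w]}$. Its supremum and its total variation are $\preceq1/m(\theta)$, and so is $\mathbb P_n(R_\theta^w-1)^2$. In (A.6), replace $R_\theta$ by the smaller $R_\theta^w$, take $v=\sqrt{m(\theta)/n}$, and use $\log(1+y)\geq y-y^2$ for $y\geq-1/2$. With (A.4), this gives
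$$(P_0R_\theta^w-1)_+\preceq(nm(\theta))^{-1/2}.\tag{A.7}$$

*Resampling the weights.* For $|j|\leq L+1$, put $G_j=\psi_\xi*(\chi_j^2F)/f\in[0,1]$ and $Z_j=\sum_i\chi_j^2(\theta_i)$. Given $(F,\xi,X)$, $Z_j$ is a sum of independent variables in $[0,1]$ with mean $n\mathbb P_nG_j$. Given the latent locations, $F$ is a normalized gamma process with base measure $\alpha+\sum_i\delta_{\theta_i}$. Bernstein's inequality, applied to $Z_j$ and to the gamma integrals of $\chi_j^2$ and $1$, shows that
$$|F\chi_j^2-\mathbb P_nG_j|\lesssim\sqrt{\mathbb P_nG_j\,(\log n)/n}+(\log n)/n$$
for all these $j$, except with posterior probability $O(n^{-10})$.

Let $G_j^w=G_j1_{[j-w,j+w]}$. Then $\mathbb P_n(G_j-G_j^w)\preceq1/n$. Indeed, the difference is negligible on $|x|\leq L+2w$ by the lower bound on $f$, and only a fraction $\preceq1/n$ of the sample lies elsewhere. Thus $\mathbb P_nG_j\preceq m_j$. As $G_j^w$ has total variation $\preceq1$, (A.4) gives
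$$F\chi_j^2\preceq m_j,\qquad|F\chi_j^2-P_0G_j^w|\preceq\sqrt{m_j/n}.\tag{A.8}$$

*Conclusion.* The first bound in (A.8) gives $\tilde F(I_j)\preceq m_j$. On $[-w-1,w+1]$ we have $|\log(\psi_\xi/\psi)|\leq|\delta|(\log n)^C$, and larger distances contribute negligibly. This proves the first claim in (iii). It also proves the lower bounds in (i) for $|x|\leq L-w$. For larger $|x|$, those lower bounds come from the part of $F_0$ contained in $\tilde F$.

Next, $u^2/m\preceq(\tilde f^{1/2}-f_0^{1/2})^2\preceq m$. Use the Hellinger bound on $|x|\leq L-2w$, and $\int_{|x|>L-2w}m\preceq1/n$ elsewhere. This completes (iii).

For $|\theta|,|j|\leq L-4w$, replacing $(F,\xi)$ by $(\tilde F,\xi_0)$ changes $R_\theta^w$ and $G_j^w$ by a relative amount $\preceq\tau$. Removing the truncation at distance $w$ then has a negligible effect, because $f_0/\tilde f\preceq1$. So (ii) follows from (A.7) and (A.8). For larger $|\theta|$ or $|j|$, it follows from $|D|\preceq1$ and $\sqrt m\preceq\tau$. □
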